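\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{On Nash Equilibria That Resist Collusion in Player-Specific Singleton Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Nash Equilibria That Resist Collusion}
\institute{}
\maketitle

\begin{abstract}
We study singleton congestion games in which every agent has her own accessible resources and her own strictly increasing cost functions. The agents are partitioned into coalitions, which may make weakly improving deviations. We prove that some pure Nash equilibrium resists all these coalitions whenever each of them, with one arbitrary exception, has at most three members or has separable costs (a personal constant plus a congestion term shared within the coalition). In particular, every such game has a Pareto efficient pure Nash equilibrium. Neither ``one'' nor ``three'' can be raised: existence can fail with two coalitions, of sizes six and four, and with three coalitions of size four. An equilibrium can be found in polynomial time if all coalitions have at most three members, and deciding existence is NP-complete if four members are allowed. Finding a Pareto efficient Nash equilibrium is NP-hard.
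\end{abstract}

\section{Introduction}

Congestion games model multi-agent systems in which agents hinder one another by making the same choice. We study the game form of Milchtaich \cite{Mil}, which we call a \emph{player-specific singleton congestion game} (PSCG). Each of $n$ agents selects one resource from her accessible subset of $m$ resources. Her cost is a strictly increasing function of the number of its users, and this function may depend on both the agent and the resource. For instance, robots that choose their next cell all avoid crowds, but they have different destinations and therefore rank the cells differently.

Such agents often belong to groups, such as the robots of one fleet. A group can move a member who is indifferent between two resources in order to relieve the members she leaves behind. Deviations of this kind, which hurt no member and help at least one, are called \emph{weakly improving}. Even with three agents and two identical resources, every outcome admits such a deviation by some group \cite{FT}. The question is therefore which groups can be resisted simultaneously. The existence theorems for a given partition into groups \cite{ACH,CEK,FT,HPPSV} assume that all users of a resource pay the same cost. We remove this assumption.

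The earlier proofs compare the costs of different agents. They sort the resources by cost and work down from the most expensive ones. A PSCG has no such order, and even unilateral improvements can cycle \cite{Mil}. We use competitive \emph{prices} instead, which give each agent a personal benchmark cost. We then show that if a coalition is spread evenly over the resources that its members demand, its weakly improving deviations have a rigid form. As a result, a coalition with arbitrary preferences can be allowed to carry out its best deviation without destroying the equilibrium.

\paragraph{Our Results.} We use the three axioms of Caskurlu, Ekici and Kizilkaya \cite{CEK}. All outcomes are pure.

\begin{description}
\item[(A1)] No single agent has an improving deviation (\textbf{Nash equilibrium}).
\item[(A2)] The grand coalition has no weakly improving deviation (\textbf{Pareto efficiency}).
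\item[(A3)] No coalition in a given partition of the agents has a weakly improving deviation (\textbf{partition equilibrium}).
\end{description}

Call a coalition \emph{separable} if each member $j$ pays $\alpha_{j,i}+g_i(\ell)$ on resource $i$ at load $\ell$. The constants $\alpha_{j,i}$ and the accessible sets are personal, and the functions $g_i$ may differ between coalitions. Call a coalition \emph{exceptional} if it has at least four members and is not separable.

\begin{itemize}
\item[--] \emph{Existence} (Theorem~\ref{thm:main}). If at most one coalition is exceptional, some outcome satisfies \textbf{A1} and \textbf{A3}. The partition with a single coalition shows that every PSCG has an outcome satisfying \textbf{A1} and \textbf{A2}. This is false if costs are only nondecreasing.
\item[--] \emph{Tightness} (Theorem~\ref{thm:no}). Axioms \textbf{A1} and \textbf{A3} can be incompatible with two coalitions, of sizes six and four, and with three coalitions of size four. Thus a partition guarantees \textbf{A1} and \textbf{A3} in all PSCGs if and only if at most one of its coalitions has more than three members, apart from three cases that we leave open: exactly two such coalitions, of sizes $(4,4)$, $(4,5)$ or $(5,5)$.
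\item[--] \emph{Computation} (Theorem~\ref{thm:comp}). An outcome satisfying \textbf{A1} and \textbf{A3} can be computed in polynomial time if all coalitions have at most three members. If four are allowed, deciding its existence is NP-complete. An outcome satisfying \textbf{A1} and \textbf{A2} is NP-hard to find, although it always exists.
\end{itemize}

\paragraph{Related Work:} Feldman and Tennenholtz \cite{FT} introduced partition equilibria for resource selection games (RSGs), where costs do not depend on the agent and access is unrestricted. Anshelevich, Caskurlu and Hate \cite{ACH} proved that \textbf{A1} and \textbf{A3} can always be met in RSGs. Hoefer et al.\ \cite{HPPSV} generalized this to considerate equilibria. We borrow from them the idea of first minimizing the number of pairs of allies who share a resource and then breaking ties by costs. Our Lemma~\ref{lem:rigid} generalizes the partition case of their counting argument. All three axioms can be met in identical singleton congestion games (ISCGs), where access is restricted and there is a single cost function \cite{CEK}. We adapt the chains of \cite{CEK} and recover that theorem in Section~\ref{sec:main}. In RSGs the three axioms can be incompatible \cite{CEK19}.

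Harks, Klimm and Peis \cite{HKP} prove that equilibria exist when players with convex costs distribute integral demands over polymatroids. The special case of Theorem~\ref{thm:main} in which the members of each coalition have the same cost functions can also be deduced from their result, by rescaling the costs to grow quickly. Our concern is with coalitions whose members disagree.

Every PSCG has a Nash equilibrium \cite{Mil}. It even has a strong equilibrium \cite{KLW}, which can be computed efficiently \cite{HS}. A strong equilibrium only excludes deviations in which every deviator gains strictly, so it need not satisfy \textbf{A2} or \textbf{A3}. Separable costs extend the player-specific constants of \cite{MMMT}. The use of congestion as a competitive price appears in Bogomolnaia and Moulin \cite{BM} and in Phan, Tierney and Zhou \cite{PTZ}. Our Lemma~\ref{lem:price} is a variant of their existence results, proved by a standard ascending auction \cite{DGS}.

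\bigskip

Section~\ref{sec:model} sets up the model and states two lemmas. Section~\ref{sec:main} proves the existence theorem. Section~\ref{sec:limits} contains the counterexamples and the complexity results.

\section{The Model and the Preliminaries}
\label{sec:model}

A PSCG consists of:
\begin{itemize}
\item[--] a set $N$ of $n$ agents and a set $M$ of $m$ resources;
\item[--] for each agent $j$, a nonempty set of \emph{accessible} resources;
\item[--] for each agent $j$ and accessible resource $i$, a cost $f_j(i,\ell)$ that is strictly increasing in the load $\ell\in\{1,\dots,n\}$.
\end{itemize}
We write $f_j(i,\cdot)=\infty$ if $i$ is not accessible to $j$. An \emph{allocation} $a$ assigns to each agent $j$ an accessible resource $a(j)$. The set of agents on resource $i$ is $a_i$, its \emph{load} is $|a_i|$, and each $j\in a_i$ pays $f_j(i,|a_i|)$.

A \emph{deviation} of a coalition $c\subseteq N$ from $a$ is an allocation $\overline a$ that agrees with $a$ outside $c$. We allow $\overline a=a$. The deviation is \emph{harmless} if no member of $c$ pays more at $\overline a$ than at $a$. Coalition $c$ \emph{blocks} $a$ if it has a harmless deviation in which some member pays less. Given a partition $C$ of $N$, an allocation is \emph{$C$-stable} if no $c\in C$ blocks it. It is a \emph{Nash equilibrium} if no singleton blocks it, and \emph{Pareto efficient} if $N$ does not block it.

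A coalition $c$ is \emph{separable} if there are strictly increasing functions $g_i$ and constants $\alpha_{j,i}$ such that
\[
f_j(i,\ell)=\alpha_{j,i}+g_i(\ell)\qquad\text{for all $j\in c$ and all $i$ accessible to $j$.}
\]
It has \emph{common costs} if moreover all $\alpha_{j,i}$ are zero. Blocking is unaffected when an agent's costs are transformed by an increasing map. Our existence result for separable coalitions therefore also covers costs $\alpha_{j,i}+w_jg_i(\ell)$ with $w_j>0$, and products $\alpha_{j,i}\,g_i(\ell)$ of positive factors. A coalition is \emph{exceptional} if it has at least four members and is not separable.

\medskip

Extend each cost function to a continuous, strictly increasing function on $[0,\infty)$. For a separable coalition of the given partition, do this by extending its functions $g_i$. Given \emph{prices} $p\in[0,\infty)^M$, we use the following terms.

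\begin{itemize}
\item[--] The \emph{benchmark} of agent $j$ is $\theta_j=\min_i f_j(i,p_i)$. She \emph{demands} the resources that attain this minimum.
\item[--] An allocation $a$ is \emph{regular} if every agent is on a resource that she demands, and $|a_i|\le p_i\le |a_i|+1$ for all $i$.
\item[--] At any allocation, resource $i$ is \emph{full} if its load is $p_i$, and \emph{open} if its load is $p_i-1$. A resource with a fractional price is neither.
\end{itemize}

At a regular allocation, the agents on full resources pay exactly their benchmarks, and all others pay strictly less. An agent $j$ who moves alone to resource $i$ pays $f_j(i,|a_i|+1)\ge\theta_j$. So regular allocations are Nash equilibria. The proofs of the two lemmas in this section are in the Appendix.

\begin{lemma}\label{lem:price}
Every PSCG has prices for which a regular allocation exists.
\end{lemma}

Let $a$ be regular and let $c$ be a coalition. A \emph{$c$-chain} from a full resource $i$ to an open resource $u$ consists of distinct resources $i=i_0,i_1,\dots,i_k=u$ and members $j_1,\dots,j_k$ of $c$, such that $j_t$ is on $i_{t-1}$ and demands $i_t$. To \emph{execute} it is to move each $j_t$ to $i_t$. The result is a regular allocation in which $i$ is open and $u$ is full. We say that $c$ is \emph{balanced} at $a$ if
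\[
|c\cap a_i|\le |c\cap a_u|+1\qquad\text{whenever there is a $c$-chain from $i$ to $u$.}
\]

\begin{example}\label{ex:swap}
There are three agents and two resources. Every cost equals the load, except that agent 3 pays $0$ when she is alone on resource 1. For $p=(2,2)$, the allocation $a_1=\{1,2\}$, $a_2=\{3\}$ is regular, and the grand coalition is balanced. It nevertheless blocks $a$: agents 1 and 2 move to resource 2, and agent 3 moves to resource 1.\hfill$\Diamond$
\end{example}

The next lemma says that a harmless deviation of a balanced coalition can change the loads only as in this example. Full resources holding $k$ members exchange roles with open resources holding $k-1$ members.

\begin{lemma}\label{lem:rigid}
Let $a$ be regular, let $c$ be balanced at $a$, and let $\overline a$ be a harmless deviation of $c$. Put $x_i=|c\cap a_i|$. Let $M^+$ and $M^-$ be the sets of resources whose loads rise and fall, respectively. Then:
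\begin{itemize}
\item[(a)] The resources in $M^+$ go from open to full, and those in $M^-$ go from full to open.
\item[(b)] The same members of $c$ are on full resources at $a$ and at $\overline a$. At $\overline a$, each of them is on a resource that she demands.
\item[(c)] There is a bijection $\upsilon:M^-\to M^+$ with $x_i=x_{\upsilon(i)}+1$ for all $i\in M^-$, and there are $c$-chains at $a$ from each $i\in M^-$ to $\upsilon(i)$, no two of which share an agent.
\end{itemize}
\end{lemma}

The allocation $\overline a$ need not be regular. However, executing the chains in (c) turns $a$ into a regular allocation that has the same loads as $\overline a$ and agrees with $a$ outside $c$. We call it a \emph{shadow} of $\overline a$.

\section{The Main Result}
\label{sec:main}

\begin{theorem}\label{thm:main}
In a PSCG, let $C$ be a partition of the agents with at most one exceptional coalition. Then there is a $C$-stable Nash equilibrium.
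\end{theorem}

\begin{proof}
Fix prices as in Lemma~\ref{lem:price}. For a regular allocation $a$, let
\[
\Phi(a)=\sum_{c\in C}\sum_{i\in M}\binom{|c\cap a_i|}{2},
\qquad
\Psi(a)=\sum_{c\in C}W_c(a),
\]
where $W_c$ is defined as follows.
\begin{itemize}
\item[--] If $c$ is separable, then $W_c(a)=\sum_i\binom{|c\cap a_i|}{2}\Delta_i$. Here $\Delta_i=g_i(p_i)-g_i(p_i-1)$ if $p_i$ is a positive integer, $\Delta_i=0$ otherwise, and the $g_i$ are the functions of $c$.
\item[--] If $c$ is not separable and $|c|\le3$, then $W_c(a)=1$ in the following situation and $W_c(a)=0$ otherwise. Two members are on a resource $i$, a third member $j$ is on a resource $u\ne i$, the two members on $i$ both demand $u$, the prices $p_i$ and $p_u$ are integers, and $f_j(i,p_i-1)<f_j(u,p_u-1)$.
\item[--] If $c$ is exceptional, then $W_c(a)=0$.
\end{itemize}
In each case $W_c$ depends only on the positions of the members of $c$. Call a regular allocation \emph{optimal} if it minimizes $(\Phi,\Psi)$ lexicographically among regular allocations.

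Executing a $c$-chain from $i$ to $u$ changes $\Phi$ by $|c\cap a_u|-|c\cap a_i|+1$. Hence every $c\in C$ is balanced at every optimal allocation, and Lemma~\ref{lem:rigid} applies. By part (c) of that lemma, passing to a shadow does not change $\Phi$.

A \emph{best deviation} of $c$ is a harmless deviation that $c$ does not block. One always exists, since we may take a harmless deviation that minimizes the total cost of the members. A \emph{settlement} of $c$ at $a$ is a deviation that has the same loads as $a$, is not blocked by $c$, and costs each member at most her benchmark. Steps 1--3 produce one optimal allocation at which every coalition has a settlement. Step 4 combines the settlements.

\medskip
\noindent\textbf{Step 1: The exceptional coalition.} Start from any optimal allocation. If no coalition is exceptional, call this allocation $a$. Otherwise, let $\overline a$ be a best deviation of the exceptional coalition, and let $a$ be a shadow of $\overline a$. Passing to the shadow preserves $\Phi$. It also preserves $\Psi$, since no other coalition moves. So $a$ is optimal, and $\overline a$ is a settlement of the exceptional coalition at $a$.

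From now on $a$ is fixed. For the coalition $c$ under consideration, we write $x_i=|c\cap a_i|$.

\medskip
\noindent\textbf{Step 2: Separable coalitions.} We show that a separable $c\in C$ does not block $a$, so that $a$ itself is a settlement. The total cost of $c$ at any allocation $b$ is
\[
\sum_{j\in c}f_j\bigl(b(j),p_{b(j)}\bigr)\;-\;\sum_{i\in M}|c\cap b_i|\,\bigl(g_i(p_i)-g_i(|b_i|)\bigr).
\]
The first sum is at least $\sum_{j\in c}\theta_j$, with equality for $b=a$. If $c$ blocks $a$ through $\overline a$, then its total cost falls, so the second sum rises. Only the terms for $M^-$ and $M^+$ change, and Lemma~\ref{lem:rigid}(a) shows that the rise is
\[
\sum_{i\in M^-}(x_i-1)\Delta_i-\sum_{u\in M^+}x_u\Delta_u>0 .
\]
This is exactly the amount by which $W_c$ falls when we pass from $a$ to a shadow of $\overline a$. Since $\Phi$ is unchanged, this contradicts the optimality of $a$.

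\medskip
\noindent\textbf{Step 3: The remaining coalitions.} Let $c\in C$ be non-separable with $|c|\le3$, and let $\overline a$ be a best deviation of $c$ from $a$. Let $Z$ be the set of members on full resources. By Lemma~\ref{lem:rigid}(b), this set is the same at $a$ and at $\overline a$.

Suppose first that $x_u=0$ for all $u\in M^+$. Then $x_i=1$ for all $i\in M^-$, so no member is on $M^-$ at $\overline a$. Let $L$ be the set of resources that are not full at $a$ and are not in $M^+$. At both allocations, the members on $L$ are exactly those of $c\smallsetminus Z$, and the loads on $L$ are the same. Place $Z$ as in $a$ and $c\smallsetminus Z$ as in $\overline a$. This deviation has the loads of $a$, and every member pays what she pays at $\overline a$. It is therefore a settlement.

Suppose now that $x_u\ge1$ for some $u=\upsilon(i)$. Since $x_i=x_u+1$ and $|c|\le 3$, the coalition has two members on $i$ and a third member $j$ on $u$. Hence $M^-=\{i\}$ and $M^+=\{u\}$. By Lemma~\ref{lem:rigid}(b), the two members on $i$ demand $u$ and move there, while $j$ moves to $i$. If $j$ does not gain, then all members pay the same at $a$ and at $\overline a$, and $a$ is a settlement. If $j$ gains, then $W_c(a)=1$, and there are two cases.
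\begin{itemize}
\item[--] If $j$ demands $i$, then $\overline a$ is regular. It has $W_c=0$, because $j$ is again the lone member and is now on the resource that she prefers.
\item[--] If $j$ does not demand $i$, start from $a$ and move just one member from $i$ to $u$. The result is regular. It has $W_c=0$, because one of the two members on $u$ does not demand $i$.
\end{itemize}
In both cases $\Phi$ is unchanged and $\Psi$ falls, which is a contradiction.

\medskip
\noindent\textbf{Step 4: Combining the settlements.} Let $a^*$ place every coalition as in its settlement at $a$. Each coalition keeps the same number of members on each resource. The costs that a coalition has, and those it can reach by deviating, depend on the outsiders only through their number on each resource. So no $c\in C$ blocks $a^*$. Moreover, each agent $j$ pays at most $\theta_j$, and she would pay $f_j(i,|a_i|+1)\ge f_j(i,p_i)\ge\theta_j$ after moving alone to another resource $i$. So $a^*$ is a Nash equilibrium.\qed
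\end{proof}

Taking $C=\{N\}$ gives a statement that involves no coalition structure.

\begin{corollary}\label{cor:pareto}
Every PSCG has a Pareto efficient Nash equilibrium.
\end{corollary}

The proof also yields the theorem of \cite{CEK}. In an ISCG we may take $f_j(i,\ell)=\ell$ on accessible resources. All coalitions are then separable, so the optimal allocation $a$ satisfies \textbf{A1} and \textbf{A3}. For any allocation $b$, regularity of $a$ gives $\sum_ip_i|b_i|\ge\sum_ip_i|a_i|$ and $|b_i|^2-|a_i|^2\ge(2p_i-1)(|b_i|-|a_i|)$. Thus $a$ minimizes the total cost $\sum_i|a_i|^2$ and satisfies \textbf{A2}.

Milchtaich's existence theorem holds for nondecreasing costs. Corollary~\ref{cor:pareto}, and hence Theorem~\ref{thm:main}, does not.

\begin{example}
Three agents can use resources 1 and 2, and pay $0$ at every load. Two further agents, $j$ and $j'$, can use these resources or a private resource of cost $4$. Agent $j$ pays $1$ alone on resource 1, pays $2$ alone on resource 2, pays $3$ on resource 2 at load two, and otherwise pays $5$ on these resources. Agent $j'$ has the same costs with the two resources interchanged.

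Consider a Nash equilibrium. By symmetry, assume that resource 1 holds at least two of the first three agents. Then neither $j$ nor $j'$ uses it. If $j'$ were on resource 2, she would be alone there, and $j$ would join her. So $j'$ is on her private resource, and $j$ pays at least $2$. Placing the first three agents on resource 2 and $j$ on resource 1 is a Pareto improvement.\hfill$\Diamond$
\end{example}

\section{The Limits of the Main Result}
\label{sec:limits}

\begin{theorem}\label{thm:no}
A PSCG may have no $C$-stable Nash equilibrium when the partition $C$ consists of (a) three coalitions of size four, or (b) two coalitions, of sizes six and four.
\end{theorem}

Further agents can be added to these games, inside or outside the coalitions, by giving each of them access to a private resource only. Together with Theorem~\ref{thm:main}, this gives the following.

\begin{corollary}
Let $C$ be a partition of $N$. Exclude the case in which exactly two coalitions have more than three members and both have at most five. Then every PSCG with agent set $N$ has a $C$-stable Nash equilibrium if and only if at most one coalition has more than three members.
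\end{corollary}

All our constructions are \emph{star games}, which are specified as follows.
\begin{itemize}
\item[--] The resources are partitioned into \emph{stars}. A star has one \emph{hub} and any number of \emph{leaves}, possibly none.
\item[--] Each agent $j$ has a \emph{value} $v_j(i)\in\{1,2,3\}$ for each accessible resource $i$. Some accessible resources are her \emph{homes}: either a single resource, or a hub together with one of its leaves.
\item[--] A \emph{reference allocation} places every agent at a home. The \emph{quota} $q_i$ of a leaf is its reference load. The quota of a hub is its reference load plus one.
\end{itemize}
The costs on accessible resources are
\[
f_j(i,\ell)=
\begin{cases}
\ell-q_i+1-v_j(i) & \text{if } \ell<q_i,\\
0 & \text{if $\ell=q_i$ and $i$ is a home of $j$,}\\
\ell & \text{if $\ell>q_i$ and $i$ is a hub and a home of $j$,}\\
n+\ell & \text{if $\ell>q_i$ and $i$ is a leaf and a home of $j$,}\\
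2n+\ell & \text{if $\ell\ge q_i$ and $i$ is not a home of $j$.}
\end{cases}
\]
We use the prices $p=q$. Every agent then has benchmark $0$ and demands exactly her homes. On an open resource $i$, agent $j$ pays $-v_j(i)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:star}
At a Nash equilibrium of a star game, each star has one open resource, and its other resources are full. Every agent on a full resource is at a home.
\end{lemma}

Let $s$ be a hub, $r$ one of its leaves, and $t$ a resource of another star. A \emph{team} $T(s,r,t)$ consists of three \emph{workers} and one \emph{scout}.
\begin{itemize}
\item[--] The workers can access $s,r,t$, with values $1,2,3$. Their homes are $s$ and $r$.
\item[--] The scout can access $t,s$, with values $2,3$. Her home is $t$.
\end{itemize}
The reference allocation places one worker on $s$, two workers on $r$, and the scout on $t$. At a Nash equilibrium, a coalition $c$ blocks in each of the following situations, provided that the agents who move belong to $c$.

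\begin{description}
\item[(B1)] A full resource holds at least two members of $c$, and one of them has an open home that holds no member of $c$. She moves there and still pays $0$, while those she leaves behind gain.
\item[(B2)] Resource $r$ is full and holds two workers, and $s$ is open with the third worker as its only member of $c$. The two move to $s$, and the third gains by moving to $r$.
\item[(B3)] Resource $s$ is full and holds two workers, $r$ is open with the third worker as its only member of $c$, and $t$ is open and holds the scout. The two workers move to $r$, the third moves to $t$, and the scout moves to $s$. The last two gain.
\end{description}

Thus a team can open $r$ by (B2), and it can open $s$ by (B3) when $t$ is open. We use this dependence on $t$ to set teams against one another.

Let $y_1,\dots,y_w$ be resources, where $w\ge0$. The \emph{gadget} on $y_1,\dots,y_w$ has two new stars, which only its own agents can access. One has hub $s$ and leaves $r_1,\dots,r_{w+2}$. The other has hub $s'$ and leaf $r'$. Its agents form the teams
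\[
T'=T(s',r',s),\qquad T_k=T(s,r_k,y_k)\quad(1\le k\le w+2),
\]
where $y_{w+1}=y_{w+2}=r'$. Note that $q_{r_k}=q_{s'}=2$ and $q_{r'}=4$.

\begin{lemma}\label{lem:gadget}
If no team of the gadget blocks a Nash equilibrium, then one of $y_1,\dots,y_w$ is full at that equilibrium.
\end{lemma}

\begin{proof}
Suppose that $y_1,\dots,y_w$ are all open. We use Lemma~\ref{lem:star} throughout.

\emph{Case 1: $s$ is full.} The star of $s$ holds as many agents as in the reference allocation, and all of them are at home. So it holds every agent with a home in it. In particular, the scout of $T'$ is on $s$. Let $r_k$ be the open leaf. Team $T_k$ has one worker on $r_k$, two workers on $s$, and its scout on $y_k$. It blocks by (B3) unless $y_k$ is full. So $y_k=r'$ is full and $s'$ is open. Then $s'$ holds one worker of $T'$, and the other two are on $r'$. Hence $T'$ blocks by (B2).

\emph{Case 2: $s$ is open and $s'$ is full.} Two workers of $T'$ are on $s'$, and its scout is on $s$. If the third worker is on $r'$, then $T'$ blocks by (B3). Otherwise it blocks by (B1).

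\emph{Case 3: $s$ and $s'$ are open.} Then $r'$ holds four agents, all at home, so it holds the scout of $T_k$ for some $k>w$. The full leaf $r_k$ holds exactly two workers of $T_k$. The third cannot be on the full resource $r'$, so she is on $s$. Hence $T_k$ blocks by (B2).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:no}]
Part (a) is Lemma~\ref{lem:gadget} with $w=0$.

For part (b), take a star with hub $s$ and leaf $r$, and a star with hub $s'$ and leaves $r'$ and $h$. Let $c'=T(s',r',r)$. Let $c$ consist of the three workers of $T(s,r,s')$ and three agents $b_1,b_2,b_3$. Each $b_k$ can access $h,s',s$, with values $1,2,3$, so she can act as the scout in (B3). The homes of $b_1$ and $b_2$ are $s'$ and $h$, and the only home of $b_3$ is $h$. The reference allocation places $b_1$ on $s'$ and $b_2,b_3$ on $h$. Thus $q_s=q_{r'}=q_h=2$ and $q_r=q_{s'}=3$. Consider a Nash equilibrium, and apply Lemma~\ref{lem:star}.

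\emph{Case 1: $h$ is open.} The full resources $s'$ and $r'$ hold all five agents with a home there. So $b_1,b_2$ are on $s'$, and $b_3$ is on $h$. Coalition $c$ blocks by moving $b_1,b_2$ to $h$ and $b_3$ to $s'$.

\emph{Case 2: $r'$ is open.} It holds one worker of $c'$. The five places on $s'$ and $h$ are taken by the other two workers of $c'$ and by $b_1,b_2,b_3$. So the scout of $c'$ is on $r$, and the workers of $c$ are on $s$ and $r$. If $r$ is open, then $c'$ blocks by (B3). If $s$ is open, then $c$ blocks by (B2).

\emph{Case 3: $s'$ and $r$ are open.} Then $s$ holds two workers of $c$, and $h$ holds two of the $b_k$. The remaining $b_k$ is on $s'$. Coalition $c$ blocks by (B3) if its third worker is on $r$, and by (B1) otherwise.

\emph{Case 4: $s'$ and $s$ are open.} Two workers of $c'$ are on $r'$. Since $r$ is full, the third is on $s'$. So $c'$ blocks by (B2), unless its scout is also on $s'$. In that case $s'$ holds no member of $c$. The full resource $h$ holds two members of $c$, one of whom is $b_1$ or $b_2$. Hence $c$ blocks by (B1).\qed
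\end{proof}

Axiom \textbf{A2} cannot be added to Theorem~\ref{thm:main}, by the RSG with $14052$ agents in \cite{CEK19}. In a PSCG, four agents suffice.

\begin{example}
Take one team $T(s,r,t)$, where $t$ is a hub without leaves. Let the workers form one coalition and the scout another. If $s$ is full at a Nash equilibrium, then the grand coalition blocks by (B3). If $r$ is full, then the workers block, by (B2) if $s$ holds a worker and by (B1) if it holds the scout.\hfill$\Diamond$
\end{example}

The step from three members to four is also a computational threshold. In the next theorem, which is proved in the Appendix, costs are given as tables of rational numbers.

\begin{theorem}\label{thm:comp}
The following hold for PSCGs with a partition $C$.
\begin{itemize}
\item[(a)] If every coalition has at most three members or has common costs, then a $C$-stable Nash equilibrium can be computed in polynomial time.
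\item[(b)] For coalitions with at most four members, it is NP-complete to decide whether a $C$-stable Nash equilibrium exists.
\item[(c)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a Pareto efficient Nash equilibrium in every PSCG.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:no} concerns \textbf{A1} and \textbf{A3} together. We do not know whether \textbf{A3} alone can always be met in a PSCG, nor whether Theorem~\ref{thm:comp}(a) extends to all separable coalitions.

\appendix
\section*{Appendix}

\noindent\underline{\textit{Proof of Lemma \ref{lem:price}:}}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Give each resource seats $1,\dots,n+1$, where seat $t$ has initial price $t$. As long as some agent $j$ has no seat, she takes a seat that minimizes $f_j(i,P)$, where $i$ is the resource of the seat and $P$ is its current price. The previous holder, if any, loses the seat, and its price rises by $\varepsilon$.

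A seat that has been taken never becomes empty. So a resource with $\ell$ occupied seats has an untouched seat of price at most $\ell+1\le n+1$. Hence no seat is taken at a price above $n+1$, and the process ends in an allocation $a$.

Let $p_i$ be the lowest final seat price on $i$. Then $1\le p_i\le|a_i|+1$. Suppose that $j$ took her final seat on $i$ at price $P$. It was then a cheapest seat on $i$, and it now costs $P+\varepsilon$. Since prices only rise, $P\le p_i\le P+\varepsilon$, and
\[
f_j(i,p_i-\varepsilon)\le f_j(i,P)\le f_j(i',p_{i'})\qquad\text{for all } i'\in M.
\]
If $a_i\neq\emptyset$, some occupied seat of $i$ has index at least $|a_i|$, so $p_i\ge|a_i|$. Now let $\varepsilon\to0$ along a sequence on which $a$ is constant and $p$ converges. By continuity, $a$ is regular for the limit prices.\qed
\end{proof}

\noindent\underline{\textit{Proof of Lemma \ref{lem:rigid}:}}

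\begin{proof}
Let $F$ be the set of full resources at $a$. Let $Z$ and $\overline Z$ be the sets of members on full resources at $a$ and at $\overline a$, respectively. At $a$, each member $j$ pays at most $\theta_j$, with equality only if $j\in Z$. So every $j\in c\cap\overline a_i$ satisfies
\[
f_j(i,|\overline a_i|)\le\theta_j\le f_j(i,p_i).
\]
Therefore $|\overline a_i|\le p_i$, and if equality holds, then $j\in Z$ and $j$ demands $i$. In particular, $\overline Z\subseteq Z$. Each $u\in M^+$ holds a member at $\overline a$, so
\[
|a_u|+1\le|\overline a_u|\le p_u\le|a_u|+1 .
\]
Thus $u$ goes from open to full, and the set of full resources at $\overline a$ is $(F\smallsetminus M^-)\cup M^+$.

Form a directed multigraph on $M$, loops allowed, with an arc from $a(j)$ to $\overline a(j)$ for each $j\in\overline Z$. All arcs start in $F$, and at most $x_i$ arcs leave $i$. Exactly $x_u+1$ arcs enter each $u\in M^+$, and exactly $x_h$ arcs enter each $h\in F\smallsetminus M^-$. For each such $h$, fix an injection from the arcs leaving $h$ to the arcs entering $h$. Using these injections, trace each arc that enters $M^+$ backwards until it reaches $F\cap M^-$. By injectivity no arc is met twice, so we obtain arc-disjoint trails from $F\cap M^-$ to $M^+$.

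Let $n_{iu}$ be the number of trails from $i$ to $u$. Then $\sum_in_{iu}=x_u+1$ and $\sum_un_{iu}\le x_i$. A trail from $i$ to $u$ contains a $c$-chain from $i$ to $u$. Since $c$ is balanced, $n_{iu}>0$ implies $x_i\le x_u+1$. Also, $x_i\ge1$ for $i\in M^-$. Hence
\begin{align*}
|M^+|=\sum_{i,u}\frac{n_{iu}}{x_u+1}&\le\sum_{i,u}\frac{n_{iu}}{x_i}\le|F\cap M^-|\\
&\le|M^-|\le\sum_{i\in M^-}\bigl(|a_i|-|\overline a_i|\bigr)=|M^+|,
\end{align*}
where the last equality holds because the total load is unchanged. All inequalities are therefore equalities. So $M^-\subseteq F$ and each load in $M^-$ falls by one, which proves (a). Moreover, $\sum_un_{iu}=x_i$ for all $i\in M^-$, and $x_i=x_u+1$ whenever $n_{iu}>0$.

It follows that the matrix $(n_{iu}/x_i)$ is doubly stochastic. By the Birkhoff--von Neumann theorem, there is a bijection $\upsilon:M^-\to M^+$ with $n_{i\upsilon(i)}>0$ for all $i$. Taking a chain inside one trail from each $i$ to $\upsilon(i)$ proves (c). Finally,
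\[
|\overline Z|=\sum_{h\in F\smallsetminus M^-}x_h+\sum_{u\in M^+}(x_u+1)=\sum_{i\in F}x_i=|Z|.
\]
So $\overline Z=Z$, which proves (b).\qed
\end{proof}

\noindent\underline{\textit{Proof of Lemma \ref{lem:star}:}}

\begin{proof}
An agent pays at most $2n$ at a home. So a resource whose load is at least its quota holds only agents who are at home.

If a leaf exceeds its quota, it holds an agent who is not on it in the reference allocation. The hub is then her other home, and she gains by moving there. So no leaf exceeds its quota.

Suppose that a hub exceeds its quota, and let $S$ consist of the hub and its full leaves. An agent on the hub with a home outside $S$ would gain by moving there. So every agent on $S$ has all her homes in $S$, and is on $S$ in the reference allocation. This is impossible, since the reference allocation places only $\sum_{i\in S}q_i-1$ agents on $S$. The same count shows that the resources of a star cannot all be full.

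Hence each star $S$ holds at most $\sum_{i\in S}q_i-1$ agents. These bounds add up to $n$, so all of them are attained.\qed
\end{proof}

\noindent\underline{\textit{Proof of Theorem \ref{thm:comp}(a):}}

\begin{proof}
Replace every cost by its rank among all distinct costs in the input. Set $f_j(i,0)=0$ and $f_j(i,n+1)=n^2m+1$ for accessible $i$. All costs are now polynomially bounded integers, and common costs remain common.

\medskip
\noindent\textbf{Finding prices.} We maintain integer prices $q_i\ge1$ and a partial allocation in which every resource is full or open. Benchmarks and demands refer to $q$. A placed agent who does not demand her resource is a \emph{lodger}. The invariant is that each lodger is on an open resource and pays strictly less than her benchmark. Initially all prices are $1$ and nobody is placed.

For an agent $j$, let $R(j)$ be the smallest set of resources that contains those demanded by $j$ and those demanded by any non-lodger on $R(j)$. If $j$ is unplaced, she can be \emph{inserted towards} any $u\in R(j)$: she takes a resource that she demands, and non-lodgers shift along a path to resources that they demand, so that only the load of $u$ rises.

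In each round, choose an unplaced agent $j$. If there is none, choose an agent $j$ on a full resource such that $R(j)$ holds a lodger, and remove her from her resource; this does not change $R(j)$. If there is no such agent either, stop. Otherwise apply the first of these rules that is possible.
\begin{enumerate}
\item If some $u\in R(j)$ holds a lodger, insert $j$ towards $u$ and remove that lodger.
\item If some $u\in R(j)$ is open, insert $j$ towards $u$.
\item Raise $q_i$ by one for all $i\in R(j)$.
\end{enumerate}
Rules 1 and 2 clearly preserve the invariant. Under rule 3, all resources in $R(j)$ go from full to open. Their users demanded only resources in $R(j)$, so their benchmarks rise strictly above their costs. No benchmark falls, and non-lodgers outside $R(j)$ remain non-lodgers. So the invariant is preserved.

Since $\sum_i(q_i-1)\le n$, rule 3 is applied at most $n$ times. Only rule 3 creates lodgers, so rule 1 is applied at most $n^2$ times. Every round that removes an agent from a full resource uses rule 1, so rule 2 is applied at most $n+n^2$ times.

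At the end, let $M_0$ be the union of the sets $R(j)$ over the agents $j$ on full resources. It contains all full resources and holds no lodger, and its users demand only resources in $M_0$. Every other agent is on an open resource and pays strictly less than her benchmark.

Put $p_i=q_i$ for $i\in M_0$, and $p_i=q_i-\frac12$ otherwise. For $i\notin M_0$, choose the continuous extensions so that
\[
f_j(i,p_i)=
\begin{cases}
f_j(i,q_i-1)+\frac13&\text{if $j$ is on $i$,}\\
f_j(i,q_i)-\frac13&\text{otherwise.}
\end{cases}
\]
Since costs are integers, the users of $M_0$ keep their demands, and every other agent demands only her own resource. The allocation is thus regular for $p$. At every regular allocation for $p$, all chains lie inside $M_0$. These extensions need not be separable, but Lemma~\ref{lem:rigid} does not use separability.

\medskip
\noindent\textbf{Finding the equilibrium.} Define $\Phi$ and $\Psi$ as in Theorem~\ref{thm:main}, using the $0/1$-valued $W_c$ for all coalitions with at most three members. Both are polynomially bounded nonnegative integers. Lower $(\Phi,\Psi)$ lexicographically for as long as this can be done by executing one chain, or by repositioning one coalition with at most three members so that the allocation stays regular. A small coalition has at most $m^3$ placements. For a larger coalition, the effect of a chain depends only on its ends, so graph search finds an improving chain if there is one. The process therefore takes polynomial time, and all coalitions are balanced when it stops.

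Suppose that a larger coalition $c$ then blocks, and consider the chains of Lemma~\ref{lem:rigid}(c). Since $c$ has common costs and every agent on a chain demands both of her resources, $g_i(p_i)=g_{\upsilon(i)}(p_{\upsilon(i)})$. The change in the total cost of $c$ is therefore
\[
\sum_{i\in M^-}(x_i-1)\bigl(\Delta_{\upsilon(i)}-\Delta_i\bigr)<0 .
\]
Each term is the change in $W_c$ caused by one chain that preserves $\Phi$. Some term is negative, so the process would not have stopped.

Step 3 of the proof of Theorem~\ref{thm:main} uses only that the coalition is balanced and that repositioning it cannot lower $(\Phi,\Psi)$. So each small coalition has a settlement, which we find by enumeration. Step 4 combines the settlements.\qed
\end{proof}

\noindent\underline{\textit{Proof of Theorem \ref{thm:comp}(b):}}

\begin{proof}
Each coalition has at most $m^4$ deviations, so the problem is in NP. We reduce from 3-SAT \cite{GJ}. For each variable $z$, create a star with hub $y_z$ and leaf $y_{\neg z}$, and an agent who can access only these two resources. Both are her homes, both have value $1$, and her reference position is the leaf. For each clause, create the gadget on the resources $y_\lambda$ of its literals $\lambda$. The coalitions are the teams and the variable agents as singletons.

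Given a $C$-stable Nash equilibrium, declare $\lambda$ true if $y_\lambda$ is full. By Lemma~\ref{lem:star} this is a truth assignment, and by Lemma~\ref{lem:gadget} it satisfies every clause.

Conversely, given a satisfying assignment, modify the reference allocation as follows. Place each variable agent on the resource of her true literal. In each gadget, choose the team $T_k$ of one true literal and move one of its workers from $r_k$ to $s$. Also move one worker of $T'$ from $r'$ to $s'$. The result is regular for $p=q$, and hence is a Nash equilibrium.

The chains of a team run only between its hub and its leaf, which hold one and two of its members in some order. So each team is balanced. By Lemma~\ref{lem:rigid}, a harmless deviation helps no member on a full resource, and changes loads only at the ends of chains. In $T'$ and in the chosen team $T_k$, only the worker on the leaf is on an open resource. She can gain only if the load of the scout's home falls, and no chain starts there. In every other team, both the hub and the leaf are full, so there is no chain and no load changes. Only its scout could gain, and she would need the load of $s$ to fall. So no team blocks.\qed
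\end{proof}

\noindent\underline{\textit{Proof of Theorem \ref{thm:comp}(c):}}

\begin{proof}
We reduce from the NP-complete problem of deciding whether a family of three-element sets contains an exact cover of its ground set \cite{GJ}. Build the following star game.
\begin{itemize}
\item[--] Each element $e$ has a hub $z_e$ without leaves. Each set $S$ has a hub $y_S$ with one leaf $r_S$.
\item[--] Each element $e$ has one agent, whose home is $z_e$. She has value $1$ for $z_e$ and value $2$ for each $y_S$ with $e\in S$.
\item[--] Each set $S$ has seven agents, whose homes are $y_S$ and $r_S$. They have value $1$ for $y_S$, and value $2$ for $r_S$ and for each $z_e$ with $e\in S$. The reference allocation places three of them on $y_S$ and four on $r_S$.
\end{itemize}
No other resources are accessible. Thus $q_{y_S}=q_{r_S}=4$ and $q_{z_e}=2$. By Lemma~\ref{lem:star}, at a Nash equilibrium $a$ exactly four agents of each set pay $0$, and all other agents pay $-1$ or $-2$.

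Suppose that an exact cover exists. For $S$ outside the cover, place the four agents of $S$ who pay $0$ on $y_S$, and the other three on $r_S$. For $S$ in the cover, place those four on $r_S$, the other three on the three resources $z_e$ with $e\in S$, and the agents of these elements on $y_S$. Now the agents who paid $0$ at $a$ still pay $0$, and all others pay $-2$.

So if $a$ is Pareto efficient, nobody pays $-1$ at $a$. Then every element agent is on an open resource $y_S$, and every open $y_S$ holds exactly the agents of its three elements. The sets $S$ with $y_S$ open therefore form an exact cover. Hence we can decide whether an exact cover exists by inspecting any Pareto efficient Nash equilibrium.\qed
\end{proof}

\end{document}
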